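\documentclass[a4paper,10pt,twoside]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{mathptmx}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Var{\mathrm{Var}}
\def\tr{\mathrm{tr}}
\def\toD{\stackrel{{\cal L}}{\longrightarrow}}

\title{A short proof of the joint limit of covariance moments\\
for Gaussian processes with decaying drifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Shimizu's joint central limit theorem for the sample
variance and the mean squared difference quotient of a smooth stationary Gaussian
process with a decaying drift, sampled at high frequency. The proof rests on one
deterministic fact: the covariance of the sampled levels and difference quotients,
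read as a step function of the lag, converges in $L^2$. This gives the limiting
variance and a bound on one eigenvalue. That bound verifies Lyapunov's condition
and also removes the drift and the sample mean. No derivative process,
infinite-dimensional operator, or comparison with continuous observations is
needed. The same argument covers square integrable kernels and slower drifts, and
it yields the exact condition on the mesh.
\end{abstract}

\section{Introduction}
The variance and the curvature of the kernel at the origin describe the amplitude
and the time scale of a smooth stationary Gaussian process; see Rasmussen and
Williams~\cite{rw06}. We are concerned with estimating them in the model
\begin{equation}\label{model}
X_t=Z_t+m(t),\qquad m(t)=\int_0^t\mu(s)\,ds.
\end{equation}
Here $\mu$ is an unknown deterministic function, and $Z$ is a centered stationary
Gaussian process with even kernel $K(t-s)=\E[Z_tZ_s]$. The data are the values of
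$X$ at $t_i=ih_n$, $0\le i\le n$, where
\begin{equation}\label{sampling}
h_n\to0,\qquad T_n=nh_n\to\infty.
\end{equation}

Shimizu~\cite{shimizu25} revisits the drift estimator of \cite{shimizu26} and then
proves, as his main new result, a joint central limit theorem for two moment
estimators of $K(0)$ and $-K''(0)$ \cite[Theorem~4.2]{shimizu25}. His proof, the
only one we know, passes through continuous time. It constructs the derivative
$\dot Z$, regards $(Z,\dot Z)$ as a Gaussian element of a Hilbert space, and
diagonalizes a trace-class operator to obtain the limit of $\int Z_t^2\,dt$ and
$\int\dot Z_t^2\,dt$. Three discretization estimates, for the squared levels, the
squared increments, and the mean, lead back to the data. Separate summability
bounds remove the drift.

The level moment $n^{-1}\sum_iZ_{t_i}^2$ has also been studied by itself.
Douissi et al.~\cite{dekn22} compare it with its continuous-time version.
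Es-Sebaiy and Chen~\cite{ec26} work directly on the grid, without a further mesh
condition, when $K$ and $K'$ decay polynomially. Both papers obtain convergence
rates from cumulant estimates and the optimal fourth moment theorem. The theorem
of Breuer and Major~\cite{bm83} does not apply directly, since it concerns a fixed
sequence, whereas here $\sum_jK(jh_n)^2$ diverges with $n$.

We prove Shimizu's theorem with finite matrices and one calculus lemma. The lemma
replaces both the continuous-time limit and the discretization estimates. Its
eigenvalue bound then serves three purposes: it gives normality, controls the
interaction of drift and noise, and controls the sample mean.

The individual tools are known. Diagonalizing a Gaussian quadratic form and
bounding its eigenvalues by covariance row sums is the method of Istas and
Lang~\cite{il97}; see Viitasaari~\cite{v19} for a general account. Shimizu uses an
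operator version of it. For drift estimation, he also bounds second differences
of $K$ by local integrals of $|K''|$ \cite[Remark~2.1]{shimizu25}. Our use of
Fatou's lemma is the usual proof of generalized dominated convergence
(Pratt~\cite{p60}). The truncation in \eqref{rho} is familiar from proofs of the
Breuer--Major theorem; see Nourdin and Peccati~\cite[Chapter~7]{np12}. Our
contribution is to reduce the whole theorem to a single $L^2$ limit. All these
steps are carried out below, and the only central limit theorem quoted is
Lyapunov's for independent summands.

Section~\ref{sec:cov} states the results. Section~\ref{sec:proofs} contains the
proofs, and Section~\ref{sec:conclusion} concludes.

\paragraph{Notation.}
We put $\Delta_i^nX=X_{t_i}-X_{t_{i-1}}$, and likewise for $Z$ and $m$. Sums over
$i$ run from $1$ to $n$. The symbol $|\cdot|$ is the Euclidean norm of a vector or
the Frobenius norm of a matrix, and $\|f\|_2^2=\int_\R|f(t)|^2\,dt$. Convergence in
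law is written $\toD$. The letter $C$ stands for constants independent of $n$
and $t$.

\section{Covariance estimation}\label{sec:cov}
\subsection{Assumptions and estimators}
Put $k=K(0)$ and $c=-K''(0)$. Their estimators are
\begin{equation}\label{cov-est}
\widehat k_n=\frac1n\sum_i(X_{t_{i-1}}-\overline X_n)^2,\qquad
\widehat c_n=\frac1{nh_n^2}\sum_i(\Delta_i^nX)^2,
\end{equation}
where $\overline X_n=n^{-1}\sum_iX_{t_{i-1}}$. The hypotheses of \cite{shimizu25}
are as follows.
\begin{description}
\item[(C1)] $K\in C^4(\R)$, $k>0$, $c>0$, and $K,K',K''\in L^1(\R)$.
\item[(C2)] $\mu\in C^1[0,\infty)$ and
$|\mu(t)|+|\mu'(t)|\le C(1+t)^{-2-\eta}$ for some $\eta>0$.
\end{description}
That paper also fixes continuous versions of $Z$ and $\dot Z$, a choice that does
not affect the law of the data.

\begin{thm}[Joint limit; Shimizu's Theorem 4.2]\label{thm:main}
Assume (C1), (C2), \eqref{sampling}, and $\sqrt{T_n}\,h_n\to0$. Then
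\begin{equation}\label{cov-clt}
\sqrt{T_n}\begin{pmatrix}\widehat k_n-k\\ \widehat c_n-c\end{pmatrix}
\toD N(0,\Omega),\qquad
\Omega=4\int_0^\infty
\begin{pmatrix}K(t)^2&K'(t)^2\\ K'(t)^2&K''(t)^2\end{pmatrix}dt.
\end{equation}
\end{thm}

\subsection{A limit without a mesh condition}
The fourth derivative and the mesh condition will be used only to compare $c$ with
\[
c_n=\Var(\Delta_i^nZ/h_n)=2\{K(0)-K(h_n)\}/h_n^2.
\]
The rest of the proof uses the following weaker conditions.
\begin{description}
\item[(A1)] $K\in C^2(\R)$, $k>0$, and $K,K',K''\in L^2(\R)$.
\item[(A2)] $\mu$ is measurable and $|\mu(t)|\le C(1+t)^{-\gamma}$ for some
$\gamma>5/4$.
\end{description}

\begin{thm}[Centering at the sampled curvature]\label{thm:grid}
Assume (A1), (A2), and \eqref{sampling}. Then
\begin{equation}\label{grid-clt}
\sqrt{T_n}\begin{pmatrix}\widehat k_n-k\\ \widehat c_n-c_n\end{pmatrix}
\toD N(0,\Omega).
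\end{equation}
\end{thm}

\begin{remark}
Because $c_n\to c$, Theorem~\ref{thm:grid} also gives the consistency result
\cite[Theorem~4.1]{shimizu25}. Condition (A1) admits the Mat\'ern kernel
$(1+|t|)e^{-|t|}$, which is not $C^4$, and the nonintegrable kernels
$(1+t^2)^{-\beta/2}$ with $1/2<\beta\le1$.
\end{remark}

The following complements are not used in the proof of either theorem.

\begin{prop}[Sharpness and nondegeneracy]\label{prop:sharp}
Assume (A1) and \eqref{sampling}.
\begin{itemize}
\item[(i)] Under (C1) and (A2), the limit \eqref{cov-clt} holds if and only if
$\sqrt{T_n}\,h_n^2\to0$.
\item[(ii)] For $\mu(t)=\frac14(1+t)^{-5/4}$, the left side of \eqref{grid-clt}
converges in law to $N((2/9,0)^\top,\Omega)$. Thus $\gamma=5/4$ cannot be allowed
in (A2).
\item[(iii)] The matrix $\Omega$ is positive definite.
\end{itemize}
\end{prop}

\section{Proofs}\label{sec:proofs}
Write $h=h_n$ and $T=T_n$, and take $n$ so large that $h\le1$. We use Lyapunov's
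theorem \cite[Theorem~27.3]{b95} in the following form. Suppose that each row of
an array $(\zeta_{n,j})$ consists of finitely many independent centered variables,
with $\sum_j\E\zeta_{n,j}^2\to\tau^2<\infty$ and $\sum_j\E\zeta_{n,j}^4\to0$. Then
$\sum_j\zeta_{n,j}\toD N(0,\tau^2)$. For $\tau=0$ this follows from Chebyshev's
inequality.

\subsection{Preliminary bounds}
Let $V_i=(Z_{t_{i-1}},\Delta_i^nZ/h)^\top$ for $i\ge1$. Then
$\E[V_iV_l^\top]=r_n((l-i)h)$, where $r_n$ is the step function
\[
r_n(t)=\begin{pmatrix}
K(s)&\dfrac{K(s+h)-K(s)}h\\[2ex]
\dfrac{K(s-h)-K(s)}h&\dfrac{2K(s)-K(s+h)-K(s-h)}{h^2}
\end{pmatrix},\qquad s=h\lfloor t/h\rfloor.
\]
Stack $\sqrt h\,V_1,\ldots,\sqrt h\,V_n$ into a Gaussian vector $Y\in\R^{2n}$.
Let $\Sigma$ be its covariance matrix and $\rho_n$ the largest eigenvalue
of $\Sigma$.

\begin{lem}[Sampled covariance]\label{lem:cov}
Under (A1) and \eqref{sampling},
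\[
r_n\to R=\begin{pmatrix}K&K'\\-K'&-K''\end{pmatrix}\quad\text{in }L^2(\R),
\qquad\text{and}\qquad \rho_n=o(\sqrt T).
\]
\end{lem}
\begin{proof}
The entries of $r_n(t)$ are local averages. Integration by parts gives
\begin{equation}\label{averages}
\begin{aligned}
K(s)&=\int_0^1\{K(s+hx)-h(1-x)K'(s+hx)\}\,dx,\\
\frac{K(s\pm h)-K(s)}h&=\pm\int_0^1K'(s\pm hx)\,dx,\\
\frac{2K(s)-K(s+h)-K(s-h)}{h^2}&=-\int_{-1}^1(1-|x|)K''(s+hx)\,dx.
\end{aligned}
\end{equation}
All arguments lie within $2h$ of $t$. Hence $r_n(t)\to R(t)$ by continuity, and
by Cauchy--Schwarz,
\[
|r_n(t)|^2\le g_n(t):=2\int_{-2}^2|R(t+hx)|^2\,dx.
\]
Here $g_n\to8|R|^2$ pointwise, and $\int_\R g_n=8\|R\|_2^2$ for every $n$.
Fatou's lemma, applied to the nonnegative functions $2g_n+2|R|^2-|r_n-R|^2$,
therefore gives $\|r_n-R\|_2\to0$.

For a unit vector $x\in\R^{2n}$ with blocks $x_i\in\R^2$, the inequality
$2|x_i||x_l|\le|x_i|^2+|x_l|^2$ gives
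$x^\top\Sigma x\le h\sum_{|j|<n}|r_n(jh)|$. Thus, for any $A>0$, Cauchy--Schwarz
yields
\begin{equation}\label{rho}
\rho_n\le\int_{-T}^T|r_n(t)|\,dt
\le\sqrt{2A}\,\|r_n\|_2+\sqrt{2T}\,\|r_n1_{\{|t|>A\}}\|_2.
\end{equation}
It follows that $\limsup_n\rho_n/\sqrt T\le\sqrt2\,\|R1_{\{|t|>A\}}\|_2$.
Now let $A\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:grid}}
Fix $u,v\in[-1,1]$, let $B=\operatorname{diag}(u,v,\ldots,u,v)$, and put
$Q=Y^\top BY$. Then $\E Q=T(uk+vc_n)$.

\paragraph{The quadratic form.}
Let $\lambda_1,\ldots,\lambda_{2n}$ be the eigenvalues of the symmetric matrix
$\Sigma^{1/2}B\Sigma^{1/2}$, so that $|\lambda_j|\le\rho_n$. By orthogonal
diagonalization, $(Q-\E Q)/\sqrt T$ has the law of $\sum_j\zeta_{n,j}$, where
$\zeta_{n,j}=\lambda_j(G_j^2-1)/\sqrt T$ and the $G_j$ are independent $N(0,1)$
variables.

For a $2\times2$ matrix $M$, put
$\phi(M)=u^2M_{11}^2+uv(M_{12}^2+M_{21}^2)+v^2M_{22}^2$. At lag $j$, the matrix
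$\Sigma$ has $n-|j|$ blocks equal to $hr_n(jh)$. Consequently
\[
\sum_j\E\zeta_{n,j}^2=\frac2T\tr(B\Sigma B\Sigma)
=2h\sum_{|j|<n}\Bigl(1-\frac{|j|}n\Bigr)\phi(r_n(jh))
=2\int_\R w_n(t)\phi(r_n(t))\,dt,
\]
where $w_n(t)=\max\{1-|\lfloor t/h\rfloor|/n,0\}$. These weights lie in $[0,1]$
and tend to one pointwise, since $nh\to\infty$. As $\phi$ is quadratic,
Lemma~\ref{lem:cov} gives $\phi(r_n)\to\phi(R)$ in $L^1(\R)$. Therefore
\[
\sum_j\E\zeta_{n,j}^2\to2\int_\R\phi(R(t))\,dt=(u,v)\,\Omega\,(u,v)^\top=:\tau^2,
\qquad
\sum_j\E\zeta_{n,j}^4\le\frac{C\rho_n^2}T\sum_j\E\zeta_{n,j}^2\to0.
\]
By Lyapunov's theorem, $(Q-\E Q)/\sqrt T\toD N(0,\tau^2)$.

\paragraph{The drift and the sample mean.}
Let $\bar m$ and $\bar Z$ be the averages of the $m(t_{i-1})$ and the
$Z_{t_{i-1}}$. Let $d\in\R^{2n}$ have blocks
$\sqrt h\,(m(t_{i-1})-\bar m,\ \Delta_i^nm/h)^\top$, and let $e$ be the unit vector
$n^{-1/2}(1,0,\ldots,1,0)^\top$. The numbers $X_{t_{i-1}}-\bar m$ have average
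$\bar Z=e^\top Y/\sqrt T$, so we have the exact identity
\begin{equation}\label{identity}
T(u\widehat k_n+v\widehat c_n)=(Y+d)^\top B(Y+d)-u(e^\top Y)^2.
\end{equation}
Applying $\E(x^\top Y)^2\le\rho_n|x|^2$ to $x=Bd$ and $x=e$, we obtain
\begin{equation}\label{remainder}
\E\bigl|T(u\widehat k_n+v\widehat c_n)-Q\bigr|
\le|d|^2+2|d|\sqrt{\rho_n}+\rho_n=(|d|+\sqrt{\rho_n})^2.
\end{equation}
By (A2), the limit $m(\infty)$ exists, and both $|m(t_{i-1})-m(\infty)|$ and
$|\Delta_i^nm/h|$ are at most $C(1+t_{i-1})^{1-\gamma}$. Replacing $\bar m$ by
$m(\infty)$ cannot decrease the sum of squared deviations. Since $2-2\gamma<-1/2$,
\[
|d|^2\le Ch\sum_i(1+t_{i-1})^{2-2\gamma}
\le C\Bigl\{1+\int_0^T(1+t)^{2-2\gamma}\,dt\Bigr\}=o(\sqrt T).
\]
The bound \eqref{remainder} is thus $o(\sqrt T)$. By Slutsky's lemma,
$\sqrt T\{u(\widehat k_n-k)+v(\widehat c_n-c_n)\}\toD N(0,\tau^2)$. This extends
to all real $u,v$ by scaling, and the Cram\'er--Wold device gives
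\eqref{grid-clt}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Clearly (C2) implies (A2). By \eqref{averages}, which needs only $K\in C^2$, each
entry of $R(t)$ is a limit of covariances between variables whose variances are
$k$ or $c_n$, and $c_n\to c$. Hence $K,K',K''$ are bounded by $\max(k,c)$. Bounded
integrable functions are square integrable, so (C1) implies (A1). Finally,
Taylor's formula for the even function $K\in C^4$ gives
\begin{equation}\label{bias}
c_n-c=-\tfrac1{12}K^{(4)}(0)h^2+o(h^2).
\end{equation}
Thus $\sqrt T(c_n-c)\to0$, and \eqref{cov-clt} follows from \eqref{grid-clt}. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}
For (i), Theorem~\ref{thm:grid} shows that \eqref{cov-clt} is equivalent to
$\sqrt T(c_n-c)\to0$. By \eqref{bias}, it suffices to check that $K^{(4)}(0)>0$.
The variable $D=(Z_{2h}-2Z_h+Z_0)/h^2$ satisfies $\E[Z_hD]=-c_n$ and
\[
\E D^2=\{6K(0)-8K(h)+2K(2h)\}/h^4\to K^{(4)}(0).
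\]
Cauchy--Schwarz gives $kK^{(4)}(0)\ge c^2>0$.

For (ii), we have $m(t)=1-(1+t)^{-1/4}$. Comparison with integrals gives
\[
h\sum_i\{m(t_{i-1})-\bar m\}^2
=h\sum_i(1+t_{i-1})^{-1/2}-\frac1T\Bigl\{h\sum_i(1+t_{i-1})^{-1/4}\Bigr\}^2
\sim\Bigl(2-\frac{16}9\Bigr)\sqrt T,
\]
while $h\sum_i(\Delta_i^nm/h)^2=O(1)$. Hence $d^\top Bd/\sqrt T\to2u/9$ in
\eqref{identity}. The two random remainder terms still have total expected absolute
value at most $2|d|\sqrt{\rho_n}+\rho_n=o(\sqrt T)$, which proves the claim.

For (iii), both $KK'$ and its derivative are integrable, so
$\int_\R(K')^2=-\int_\R KK''$. Thus $\Omega/2$ is the Gram matrix of $K$ and $-K''$
in $L^2(\R)$. If it were singular, then $K''=aK$ for a real constant $a$, because
$K\ne0$. This equation has no nonzero solution in $L^2(\R)$. \qed

\section{Concluding remarks}\label{sec:conclusion}
The joint limit of the two covariance moments follows from the $L^2$ convergence
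of the sampled covariance and the identity \eqref{identity}. Since the statistics
are never compared with continuous-time integrals, no random discretization error
has to be estimated. Beyond $h_n\to0$, the mesh matters only through the
deterministic bias $c_n-c$, which is of order $h_n^2$ under (C1).

Theorem~\ref{thm:grid} also treats some of the slower drifts left for future work
in \cite{shimizu25}, down to the sharp exponent $5/4$. It does not cover kernels
without a second derivative at the origin, for which the increments need another
normalization. We have not sought rates of normal approximation. The drift
estimation theorems of \cite{shimizu25} are independent of the covariance result
and are not reproved here.

\section*{Statements and declarations}
\paragraph{Data availability}
This work is theoretical and uses no data.

\begin{thebibliography}{99}
\bibitem{b95} Billingsley, P. (1995). \emph{Probability and Measure}, 3rd ed.
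Wiley, New York.

\bibitem{bm83} Breuer, P. and Major, P. (1983). Central limit theorems for
non-linear functionals of Gaussian fields. \emph{Journal of Multivariate Analysis},
\textbf{13}, 425--441.

\bibitem{dekn22} Douissi, S., Es-Sebaiy, K., Kerchev, G. and Nourdin, I. (2022).
Berry--Esseen bounds of second moment estimators for Gaussian processes observed
at high frequency. \emph{Electronic Journal of Statistics}, \textbf{16}, 636--670.
arXiv:2102.04810.

\bibitem{ec26} Es-Sebaiy, K. and Chen, Y. (2026). New Berry--Esseen bounds for
parameter estimation of Gaussian processes observed at high frequency.
arXiv:2603.05163.

\bibitem{il97} Istas, J. and Lang, G. (1997). Quadratic variations and estimation
of the local H\"older index of a Gaussian process. \emph{Annales de l'Institut
Henri Poincar\'e, Probabilit\'es et Statistiques}, \textbf{33}, 407--436.

\bibitem{np12} Nourdin, I. and Peccati, G. (2012). \emph{Normal Approximations with
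Malliavin Calculus: From Stein's Method to Universality}. Cambridge University
Press.

\bibitem{p60} Pratt, J. W. (1960). On interchanging limits and integrals.
\emph{Annals of Mathematical Statistics}, \textbf{31}, 74--77.

\bibitem{rw06} Rasmussen, C. E. and Williams, C. K. I. (2006). \emph{Gaussian
Processes for Machine Learning}. MIT Press.

\bibitem{shimizu25} Shimizu, Y. (2025). M-estimation for Gaussian processes with
time-inhomogeneous drifts from high-frequency data. arXiv:2508.01164. Numbering
refers to the version dated November 9, 2026.

\bibitem{shimizu26} Shimizu, Y. (2026). Local increment inference for
time-inhomogeneous drift in Gaussian processes. \emph{Japanese Journal of
Statistics and Data Science}. arXiv:2606.05681.

\bibitem{v19} Viitasaari, L. (2019). Necessary and sufficient conditions for limit
theorems for quadratic variations of Gaussian sequences. \emph{Probability
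Surveys}, \textbf{16}, 62--98. arXiv:1502.01370.
\end{thebibliography}

\end{document}
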